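# The sample size needed for high-dimensional classification without normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification into two groups when few of the $p$ variables are informative, the variances are unknown and the data need not be normal. Given the scaled differential expression and an eigenvalue bound on the dependence, we find the critical sample size, including its constant. Below it no classifier beats guessing in the worst case, and above it a weighted independence rule has error tending to zero. For weak effects the critical size has a closed form. It agrees with the classification boundary for normal data if and only if the sparsity index is at least $\sqrt2-\frac12$, and it is otherwise up to 21% larger. Thresholding of t-statistics fails to attain it at every sparsity index below one.

## 1 Introduction

When a study with many variables is planned, a basic question is how many samples are needed to train a classifier. The available information is usually modest: a guess at the number of informative variables, and at their mean difference measured in standard deviations. Expression levels, read counts and mutation indicators can all be far from normal. It therefore matters whether the answer given by normal theory can be trusted.

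Bickel and Levina (2004) showed that the independence rule can work when $\log(p)/n\to0$, and Fan and Fan (2008) added variable selection by t-statistics. Bak, Fenger-Grøn and Jensen (2012) bounded the error of the thresholded rule for normal data with unknown variances, restricting the correlation matrix only through its largest eigenvalue. They closed by tabulating the differential expression needed for given $n$ and $p$. Their conditions on the parameters involve only first and second moments, which suggests asking what these moments alone can guarantee.

Sharp answers are known for normal data. The classification boundary for independent variables is due to Donoho and Jin (2009), Jin (2009) and Ingster, Pouet and Tsybakov (2009). It was extended to sparse precision matrices by Fan, Jin and Yao (2013), and to several groups by Moryoussef and Kipnis (2026). Ingster et al. also attain the normal boundary for shifts of independent, identically distributed noise satisfying Cramér's condition, and Delaigle, Hall and Jin (2011) establish the robustness of t-statistics to heavy tails. One might thus expect the normal boundary to be universal and t-statistics to attain it.

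We show that both expectations are wrong, and we determine the correct boundary. When the effects are weak, the result requires only two moments and a bound on the ordinary correlation matrix. Under a stronger form of this bound, equivalent to it for normal data, the result also covers $n$ proportional to $\log p$. Section 2 gives the setting and the theorems, Section 3 the proofs, and Section 4 a numerical comparison. The elementary inequalities are placed in an appendix.

## 2 Notation and main result

The training data are $n/2$ independent observations from each of two distributions on $\mathbb R^p$, with means $\mu_0,\mu_1$ and common covariance matrix $\Sigma$. The pair of distributions is denoted $\theta$. We write $W(\xi,\theta)$ for the error probability of a classifier $\xi$, averaged over the two groups and the training data. The variances are $\sigma_k^2$, the correlation matrix is $\Sigma_0$, and $\Delta=\mu_1-\mu_0$, $\delta_k=\Delta_k/\sigma_k$.

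Let $s$ and $\Lambda$ be positive integers and let $\delta>0$. The parameter space $\Theta_1$ consists of all $\theta$ such that

- $1\le\sigma_k^2\le c_1$ for all $k$, and $\lambda_{\max}(\Sigma_0)\le\Lambda$;
- there is a set $\mathcal S$ of at least $s$ *informative* variables, each with $|\delta_k|\ge\delta$;
- the remaining, *irrelevant*, variables have the same joint distribution in the two groups.

The subset $\Theta_2$ consists of those $\theta\in\Theta_1$ for which, within each group,

$$\operatorname{Var}\sum_k h_k(x_k)\le\Lambda\sum_k\operatorname{Var}h_k(x_k)\quad\text{for all square integrable }h_k. \tag{2.1}$$

For normal data (2.1) is no further restriction. This follows from the Hermite expansion and Schur's bound $\lambda_{\max}(\Sigma_0^{\circ j})\le\lambda_{\max}(\Sigma_0)$ for entrywise powers.

Put

$$\rho=\frac{\delta}{\sqrt{4+\delta^2}},\qquad p_e=\frac{p\rho^2}{\Lambda},\qquad s_e=\frac{s\rho^2}{\Lambda},\qquad L=\log p_e .$$

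Here $\rho$ is the correlation between the group label and a variable with $\delta_k=\delta$. We consider any sequence of values $(p,s,\delta,\Lambda)$ such that, for fixed positive $c_0,c_1,\delta_0$,

$$\delta\le\delta_0,\qquad c_1\ge\sqrt2\,(1+\delta_0^2/4),\qquad s_e\to\infty,\qquad s_e\le p_e^{1/2-c_0}. \tag{2.2}$$

The third condition is needed even for the Bayes risk to tend to zero, and the fourth expresses sparsity.

For $0<\lambda\le\frac12$ and $q=1/(1-\lambda)$ define

$$\varphi_\lambda(m)=\Big\{\frac{(1+m)^q+(1-m)^q}{2}\Big\}^{1/q},\qquad A_\lambda(\rho)=\min\big\{E\varphi_\lambda(m):\ |m|\le1,\ Em^2=\rho^2\big\},$$

where the minimum is over random variables $m$. Thus $t\mapsto A_\lambda(\sqrt t)$ is the convex envelope of $t\mapsto\varphi_\lambda(\sqrt t)$. The critical sample size is

$$n_*=\sup_{0<\lambda\le1/2}\frac{\lambda\log p_e-\log s_e}{\log A_\lambda(\rho)}. \tag{2.3}$$

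**The classifier.** It depends on a small constant $\eta$ and a large constant $K$. Let

$$\psi(v)=(1+e^{-v/K})^{-K/2},\qquad \lambda(v)=(\log\psi)'(v)=\frac1{2(1+e^{v/K})}.$$

For $0<g<1$ let $a_0+a_1t$ be the right tangent of $t\mapsto A_\lambda(\sqrt t)$ at $t=g^2$, and put

$$f_{\lambda,g}(z)=\max\{a_0+a_1(2z-z^2),\,0\}.$$

1. Set aside three parts of the data, each with $n'=\lfloor\eta n\rfloor$ observations per group. The first gives the midpoint $\tilde\mu_k$ and the difference $\tilde d_k$ of the group averages. The second gives another such difference $d_k$.

2. Draw independent fair signs $y_j$, $j\le(1-8\eta)n$. Let $x_j$ be an unused observation, from group 1 if $y_j=1$ and from group 0 otherwise. If a group runs out, an event whose probability tends to zero, classify by guessing.

3. Given tuning values $(\sigma,g,N,\ell,J)$ with $J\subset\{1,\dots,N\}$, put
$$u_{jk}=\frac{y_j\operatorname{sign}(\tilde d_k)(x_{jk}-\tilde\mu_k)}{(\sigma^2+\tilde d_k^2/4)^{1/2}},\qquad z_{jk}=g\,u_{jk}1(j\notin J).$$
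Starting from $v_{0k}=0$, and with $\lambda=\lambda(v_{j-1,k})$, compute
$$v_{jk}=v_{j-1,k}+\log\big\{\eta+(1-\eta)f_{\lambda,g}(z_{jk})^{1/\lambda}\big\}-\ell/N. \tag{2.4}$$
The vector with entries $\psi(v_{Nk})d_k$, scaled to unit length, is a candidate. Zero vectors are discarded.

4. Form the candidates for all $\sigma=(1+\eta)^i$ with $0\le i\le n$, all $g=(1+\eta)^{-i}$ with $1\le i\le n$, and all positive integers $N\le(1-8\eta)n$ and $\ell\le\min(1+\log p,\,n/c_0)$. For $J$ use the empty set and $\lceil e^{K\ell}\rceil$ independent random sets, each containing every index independently with probability $\eta$.

5. Let $m_i(w)$ be the median of $w^{\mathrm T}x$ over group $i$ in the third part. Choose the candidate $w$ that maximizes $m_1(w)-m_0(w)$, and set
$$\xi_*(x)=1\big(w^{\mathrm T}x>\tfrac12\{m_0(w)+m_1(w)\}\big).$$

This is an independence rule in which $\psi(v_{Nk})$ replaces the indicator of a large t-statistic. It does not use $s$, $\delta$ or $\Lambda$, and the number of candidates is polynomial in $n$ and $p$.

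**Theorem 1.** *Assume (2.2) and fix $0<\gamma<1$.*

*(a) If $n\le(1-\gamma)n_*$, then $\liminf\inf_\xi\sup_{\Theta_2}W(\xi,\theta)\ge\frac12$. The same therefore holds for $\Theta_1$.*

*(b) There are $\eta$ and $K$, depending only on $\gamma,c_0,c_1,\delta_0$, such that $n\ge(1+\gamma)n_*$ implies $\sup_{\Theta_2}W(\xi_*,\theta)\to0$. If in addition $\delta\to0$, then $\sup_{\Theta_1}W(\xi_*,\theta)\to0$.*

**Theorem 2.** *Assume (2.2), $\delta\to0$ and $\log(s_e)/L\to1-\beta$. Then $n_*\delta^2/(8L)\to r_*(\beta)$, where*

$$r_*(\beta)=\begin{cases}\dfrac{1+\sqrt2}{2}\big(\beta-\tfrac12\big), & \tfrac12<\beta\le\sqrt2-\tfrac12,\\[2mm] \big(1-\sqrt{1-\beta}\big)^2, & \sqrt2-\tfrac12\le\beta\le1 .\end{cases}$$

Let $\xi_T$ be the rule of Bak et al. (2012). It gives variable $k$ the weight $1(|t_k|>T)\hat d_k/\hat\sigma_k^2$, where the t-statistic, mean difference and pooled variance are computed from all the data. Variables with $\hat\sigma_k=0$ are omitted.

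**Theorem 3.** *In the setting of Theorem 2 let $\Lambda=1$, and suppose that $n\delta^2/(8L)\to r$ with*

$$0<r<r_t(\beta):=\sup_{0<\lambda\le1/2}\frac{\lambda-1+\beta}{2(e^{\lambda/2}-1)}.$$

*There is a sequence $\theta\in\Theta_2$, with independent variables, along which $W(\xi_T,\theta)\to\frac12$ for every deterministic sequence of thresholds $T$. Moreover $r_t(\beta)>r_*(\beta)$ for all $\beta<1$.*

*Remark 1.* For independent normal variables the boundary is $r_G(\beta)=\beta-\frac12$ for $\beta\le\frac34$, and $r_G(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. In the customary calibration $n=p^\vartheta$, $s=p^{1-\beta'}$ and $n\delta^2/4=2r\log p$, it reads $r=(1-\vartheta)r_G(\beta'/(1-\vartheta))$; see Fan et al. (2013). Theorems 1 and 2 say that without normality $r_G$ must be replaced by $r_*$.

*Remark 2.* For fixed $\delta$ and $\Lambda$, $n_*$ is of order $\log p$. If also $\log s=o(\log p)$, then $n_*\sim\log(p)/I(\rho)$, where
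$$I(m)=\tfrac12\{(1+m)\log(1+m)+(1-m)\log(1-m)\}.$$
This follows from Lemma 5(i) and $\log A_\lambda(\rho)\le\log\varphi_\lambda(\rho)=\lambda I(\rho)+o(\lambda)$.

*Remark 3.* The proof of Theorem 1(b) also allows any number of further variables that are not irrelevant, provided they have $|\delta_k|\ge n^{-1/2}$.

## 3 Proof

Several ingredients are borrowed. The quantity $\lambda^{-1}\log E\varphi_\lambda(m)$ is the information of order $q$ of Sibson (1969), and the irrelevant variables in the lower bound have his minimizing distribution. The Hellinger calculation follows the approach of Jin (2009) and Cai and Wu (2014). The recursion (2.4) is a bet on the label in the sense of Shafer (2021). It uses sign symmetry as in Efron (1969) and a quadratic bound in the manner of Catoni (2012).

Constants $C$ depend only on $\gamma,c_0,c_1,\delta_0$, while constants $C_\eta$ may also depend on $\eta$. All limits are uniform in $\theta$. By Lemma 5(i) and (2.2),

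$$2c_0L\le n_*\rho^2\le2L. \tag{3.1}$$

We begin with the effect of one step of (2.4) on the weight $\psi$.

**Lemma 4.** *Let $0<g\le\rho$ and $0\le\tau\le Cg^2$. For real $v,z$ put $\lambda=\lambda(v)$,*
$$\zeta=\log\{\eta+(1-\eta)f_{\lambda,g}(z)^{1/\lambda}\}-\tau,\qquad D=\psi(v+\zeta)/\psi(v).$$
*If $K$ is large enough in terms of $\eta$, then $D\ge1/C_\eta$, $|D-1|\le C_\eta\lambda(|z|+g)$, and*

$$D\ge b_0+2b_1z-(b_1+\eta\lambda)z^2, \tag{3.2}$$

*where $b_0=e^{-\lambda\tau}\{\eta+(1-\eta)a_0\}-\eta\lambda g^2$ and $b_1=(1-\eta)e^{-\lambda\tau}a_1\in[0,C\lambda]$.*

*Proof.* Write $f=f_{\lambda,g}(z)$. Lemma 5(iii) gives $f^{1/\lambda}\le2$, and hence $|f^{1/\lambda}-1|\le\min(1,2|f-1|/\lambda)$. For $|z|\le1$, Lemma 5(ii) gives $|f-1|\le C\lambda(|z|+g)$. Therefore $|\zeta|\le C_\eta\min(1,|z|+g)$, with a constant that does not depend on $K$.

Since $|\lambda'(v)|\le\lambda(v)/K$, for $K\ge|\zeta|$ we have $|\log D-\lambda\zeta|\le2\lambda\zeta^2/K$. This proves the first two bounds. For large $K$ it also gives $D\ge e^{\lambda\zeta}-\eta\lambda(z^2+g^2)$. By concavity of $x^\lambda$ we have $e^{\lambda\zeta}\ge e^{-\lambda\tau}\{\eta+(1-\eta)f\}$, and (3.2) follows. □

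### Proof of Theorem 1(b)

We show that one candidate is good, and then that the selected one is nearly as good.

*Step 1: tuning values.* Take $N=\lceil(1+\gamma/2)n_*\rceil$, $\ell=\lceil L\rceil$ and $\tau=\ell/N$. Take $g$ in the grid with $(1-3\eta)\rho\le g\le(1-2\eta)\rho$. For small $\eta$ these values are eventually available. By (3.1), $N\rho^2\le4L$ and $\tau\le Cg^2$.

Put $\kappa=\gamma c_0/8$. From (2.3), (3.1) and Lemma 5(i),
$$N\log A_\lambda(\rho)\ge(1+4\kappa)\lambda L-\log s_e .$$
The left side is nonnegative, so the right side may be multiplied by $1-\kappa$. Eventually, for all $\lambda$, this gives $N\log A_\lambda(\rho)-\lambda\ell\ge\kappa\lambda L-(1-\kappa)\log s_e$.

Let $\chi=s_e^{-(1-\kappa)/N}$, which lies in $[1/C,1]$. Using $a_0+a_1g^2=A_\lambda(g)$ and Lemma 5(i)–(ii), we obtain

$$b_0+b_1g^2\ \ge\ e^{-\lambda\tau}A_\lambda(\rho)-C\eta\lambda\rho^2\ \ge\ \chi\,(1+\kappa\lambda\rho^2/4)-C\eta\lambda\rho^2. \tag{3.3}$$

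Since $n'\rho^2\to\infty$, with probability tending to one at least half of the informative variables have both first-part averages within $\eta\rho/10$ of their means. Among these there is a set $\mathcal G$ with $|\mathcal G|\ge s/C_\eta$, and a grid value $\sigma$, such that $\sigma_k\le\sigma\le(1+\eta)\sigma_k$ on $\mathcal G$. We condition on the first part of the data. As $|\Delta_k|/2\ge\rho$, we have

$$E(u_{jk}\mid y_j)\ge g,\qquad E(u_{jk}^2\mid y_j)\le1+\eta,\qquad k\in\mathcal G. \tag{3.4}$$

Given $y_j$, the covariance matrix of $(u_{jk})_k$ has largest eigenvalue at most $c_1\Lambda$.

We may generate the observations from independent pairs $(x_j^+,x_j^-)$, with one member from each group, that agree on all irrelevant variables. The sign $y_j$ is independent of the pair and determines which member is observed. Let $u_{jk}^{y}$ be the value that $u_{jk}$ takes when $y_j=y$.

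*Step 2: the informative variables keep enough weight.* Put
$$M_j=\sum_{k\in\mathcal G}\psi(v_{jk}),\qquad M_*=s_e^{\kappa/2}\Lambda/\rho^2 .$$
We construct $J$ sequentially, deciding whether $j\in J$ without using $y_j$, so that

$$E(M_{j-1}/M_j\mid\text{past})\le1/\chi\qquad\text{when }M_{j-1}\ge M_*. \tag{3.5}$$

Condition on the past. Let $\pi_k=\psi(v_{j-1,k})/M_{j-1}$, so that $\pi_k\le1/M_*$. Let $\lambda_k,b_{0k},b_{1k},D_k$ be the quantities of Lemma 4 for variable $k$, and let a bar denote the $\pi$-average over $\mathcal G$. Then $R:=M_j/M_{j-1}=\sum\pi_kD_k$.

For each parameter space we find a positive $R'\le R$ such that, conditionally on either value of $y_j$,

$$ER'\ge\bar b_0+\bar b_1g^2-C\eta\bar\lambda\rho^2,\qquad E\frac1{R'}\le\frac1{ER'}+C\eta\bar\lambda\rho^2. \tag{3.6}$$

For the second inequality we use that $R'\ge c>0$ implies $E(1/R')\le1/ER'+c^{-3}\operatorname{Var}R'$.

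*The space $\Theta_2$.* Take $J=\emptyset$ and $R'=R$. The first inequality follows from (3.2) and (3.4). By Lemma 4 and (2.1), $R\ge1/C_\eta$ and
$$\operatorname{Var}R\le C_\eta\Lambda\rho^2\sum\pi_k^2\lambda_k^2\le C_\eta\Lambda\rho^2\bar\lambda/M_*=o(\bar\lambda\rho^2).$$
This gives the second inequality.

*The space $\Theta_1$ with $\delta\to0$.* Uncorrelated variables can now be large simultaneously, and we skip the observations where this happens. Define
$$U^y=\sum\pi_kb_{1k}(u_{jk}^y-Eu_{jk}^y),\qquad V^y=\sum\pi_k(b_{1k}+\eta\lambda_k)(u_{jk}^y)^2 .$$
The eigenvalue bound and (3.4) give
$$E(U^y)^2\le C\Lambda\bar\lambda/M_*\le C\bar\lambda\rho^2,\qquad EV^y\le(1+\eta)(\bar b_1+\eta\bar\lambda)\le C\bar\lambda .$$
Call step $j$ *bad* if $(U^y)^2+V^y>\eta/\rho^2$ for either value of $y$. This has probability at most $C\bar\lambda\rho^2/\eta$. Put $j$ in $J$ if the step is bad, and otherwise with probability $\eta$, using an independent coin. By (3.2) and (3.4), when $y_j=y$,
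$$R\ge R':=\bar b_0+1(j\notin J)\,\big(2g^2\bar b_1+2gU^y-g^2V^y\big).$$

Since $EU^y=0$, the Cauchy–Schwarz inequality gives
$$\big|E\{1(j\notin J)U^y\}\big|\le E\{|U^y|1(\text{bad})\}\le C\bar\lambda\rho^2/\sqrt\eta .$$
After multiplication by $2g$ this is $o(\bar\lambda\rho^2)$. As $P(j\in J)\le\eta+o(1)$, the first inequality of (3.6) follows.

Next, $\bar b_0\to1$ and $|R'-\bar b_0|\le2\sqrt\eta+\eta+o(1)$, so $R'\ge\frac12$. Also
$$E(R'-\bar b_0)^2\le C\bar\lambda\rho^4+C\eta\rho^2EV^y\le C\eta\bar\lambda\rho^2$$
eventually. This proves the second inequality.

Now fix $\eta$ so small that the terms $C\eta\bar\lambda\rho^2$ in (3.3) and (3.6) are dominated by the gain $\chi\kappa\bar\lambda\rho^2/4$. This yields (3.5). Hence $\chi^j/M_j$ is a supermartingale when stopped at the first time $M_j<M_*$; after that time we call no step bad. Since $M_0=2^{-K/2}|\mathcal G|$,

$$P\Big(\min_{j\le N}M_j<M_*\Big)\le\frac{s_e^{1-\kappa}M_*}{M_0}\le C_\eta2^{K/2}s_e^{-\kappa/2}\to0 .$$

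*Step 3: the irrelevant variables get little weight.* Let $k$ be irrelevant. Given the past, the $j$th pair and the coin, the value $|z_{jk}|$ is fixed and the sign of $z_{jk}$ is fair. Lemma 5(iii) therefore gives $Ee^{v_{Nk}}\le e^{-\ell}\le1/p_e$.

Write $\psi_k=\psi(v_{Nk})$. Since $\psi(v)^2\le e^v$ and $p/p_e=\Lambda/\rho^2=o(M_*)$, with probability tending to one we have both

$$\sum_{k\in\mathcal G}\psi_k\ge M_*\qquad\text{and}\qquad\sum_{k\text{ irrelevant}}\psi_k^2\le M_*. \tag{3.7}$$

For $\Theta_1$ we must check that (3.7) also holds for one of the random sets used by the classifier. The number of bad steps is dominated by a binomial variable with mean $CL/\eta$. It is thus at most $2CL/\eta$ with probability tending to one.

Condition on all pairs and signs. The probability that Step 2 produces a given set $J$ with $b$ bad steps is at most $\eta^{-b}$ times the probability that the classifier draws $J$. Hence, with probability tending to one, each random set satisfies (3.7) with conditional probability at least $\frac12\eta^{2CL/\eta}$. For large $K$ this exceeds $e^{-K\ell/2}$. One of the $\lceil e^{K\ell}\rceil$ sets therefore succeeds with probability tending to one.

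*Step 4: the classification error.* Condition on weights satisfying (3.7). They are independent of $d$, which has mean $\Delta$ and covariance matrix $2\Sigma/n'$. Put
$$w_k=\psi_kd_k,\qquad Q=\sum_k\psi_k\Delta_k^2\ \ge\ \rho^2M_*=s_e^{\kappa/2}\Lambda .$$
Then $w^{\mathrm T}\Delta$ has mean $Q$ and variance at most $2c_1\Lambda Q/n'=o(Q^2)$. Every variable that is not irrelevant has $\Delta_k^2\ge1/n$, so
$$E|w|^2\le Q+\frac{2c_1}{n'}(nQ+M_*)\le C_\eta Q .$$
With probability tending to one, this candidate therefore has $w^{\mathrm T}\Delta/|w|\ge s_e^{\kappa/8}\sqrt\Lambda$.

For a fixed unit vector $w$, Chebyshev's inequality and a binomial bound give
$$P\big(|m_i(w)-w^{\mathrm T}\mu_i|>H\sqrt{c_1\Lambda}\big)\le(2/H)^{n'}.$$
There are $e^{O(n)}$ candidates, all independent of the third part of the data. For a large constant $H$, all the medians are thus within $H\sqrt{c_1\Lambda}$ of the corresponding means, with probability tending to one.

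On this event the selected vector has $w^{\mathrm T}\Delta\ge(s_e^{\kappa/8}-4H\sqrt{c_1})\sqrt\Lambda$. Its cut point is within $H\sqrt{c_1\Lambda}$ of the true midpoint, and $w^{\mathrm T}\Sigma w\le c_1\Lambda$. By Chebyshev's inequality the error in either group is $O(s_e^{-\kappa/4})$. □

### Proof of Theorem 1(a)

Choose $\lambda$ for which the ratio in (2.3) is at least $(1-\gamma/2)n_*$. Write $A=A_\lambda(\rho)$ and $\varphi=\varphi_\lambda$. Necessarily $\lambda L\ge\log s_e$. By (3.1) and Lemma 5(i),

$$\log\big(s_ep_e^{-\lambda}A^n\big)\le-\tfrac\gamma2\,n_*\log A\le-\tfrac{\gamma c_0}2\,\lambda L\to-\infty. \tag{3.8}$$

Let $\nu$ be a symmetric distribution on $[-1,1]$ attaining the minimum that defines $A$. An informative variable has distribution $(1+yx)\nu(dx)$ in the group with sign $y$. Its mean is $y\rho^2$ and its variance is $\rho^2(1-\rho^2)$, so $\delta_k=\delta$.

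An irrelevant variable has distribution $\nu_0(dx)=\varphi(x)\nu(dx)/A$ in both groups. Its variance lies in $[\rho^2,\sqrt2\rho^2]$, because $\varphi$ increases with $|x|$ and $1\le\varphi\le\sqrt2$. After division by $\rho\sqrt{1-\rho^2}$, all variances lie in $[1,c_1]$.

Take $p'=\lfloor p/\Lambda\rfloor$ independent variables, each informative with probability $\epsilon=2s/(\Lambda p')\le4s_e/p_e$. Repeat each of them $\Lambda$ times, and fill any remaining coordinates with independent standard normal noise. Since $s/\Lambda\to\infty$, the resulting $\theta$ belongs to $\Theta_2$ with probability tending to one.

Consider one of the $p'$ variables, before rescaling. Put $l_y(x)=A(1+yx)/\varphi(x)$, and let $Z$ be the product of these ratios over the training data. Under $\nu_0$, symmetry gives $El_y^q=A^q$, and hence $EZ^q=A^{qn}$.

If the new observation $x$ has sign $y$, the $n+1$ values have density $1-\epsilon+\epsilon Zl_y(x)$ with respect to $\nu_0^{\otimes(n+1)}$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, the squared Hellinger distance between the cases $y=1$ and $y=-1$ is at most

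$$C\,Ex^2\;E\frac{(\epsilon Z)^2}{1+\epsilon Z}\le C\rho^2E(\epsilon Z)^q=C\rho^2(\epsilon A^n)^q .$$

Summing over the $p'$ independent variables gives at most $C(s_ep_e^{-\lambda}A^n)^q$, which tends to zero by (3.8). So the total variation distance between the two joint distributions of the training data and the new observation tends to zero. Every classifier then has average error tending to $\frac12$. □

### Proof of Theorem 2

Let $a(\lambda)$ and $\lambda_0$ be as in Lemma 5(iv). That lemma gives $\log A_\lambda(\rho)\ge(1-o(1))a(\lambda)\rho^2$, uniformly in $\lambda$.

The reverse inequality holds asymptotically for each fixed $\lambda\le\lambda_0$, by $A_\lambda(\rho)\le\varphi_\lambda(\rho)$ and a Taylor expansion. It also holds for $\lambda=\frac12$, by Lemma 5(i). Since $\rho^2\sim\delta^2/4$ and $r_*$ is continuous, it suffices to show that

$$\sup_{0<\lambda\le1/2}\frac{\lambda-1+\beta}{2a(\lambda)}=r_*(\beta), \tag{3.9}$$

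and that the supremum is unchanged when restricted to $(0,\lambda_0]\cup\{\frac12\}$.

Put $x=\sqrt{1-\beta}$. On $(0,\lambda_0]$ the ratio equals $1+x^2-\lambda-x^2/\lambda$. On $[\lambda_0,\frac12]$ it equals $(\lambda-x^2)/\{2(\lambda-\lambda_0^2)\}$.

If $x\le\lambda_0$, the second expression is nonincreasing and the first has supremum $(1-x)^2$. If $x>\lambda_0$, both are increasing, and the value at $\lambda=\frac12$ is $(\beta-\frac12)/(2\sqrt2-2)$. Finally, $1-\lambda_0^2=\sqrt2-\frac12$. □

### Proof of Theorem 3

We have $e^{\lambda/2}-1<\lambda/(2-\lambda)<a(\lambda)$ on $(0,\lambda_0]$, and $e^{1/4}-1<a(\frac12)$. By convexity $e^{\lambda/2}-1<a(\lambda)$ on all of $(0,\frac12]$. For $\beta<1$ the supremum in (3.9) is attained, so $r_t(\beta)>r_*(\beta)$.

Let the irrelevant variables be standard normal. Let each of $s$ informative variables equal $yB/(\rho\sqrt{1-\rho^2})$, where $B$ is Bernoulli with mean $\rho^2$. All variables are independent.

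Let $H_k$ be the number of nonzero training values of an informative variable. It is binomial with parameters $n$ and $\rho^2$. Since $\log p=o(n)$ and $\rho\to0$, with probability tending to one $\max_kH_k=o(n)$ and all irrelevant variables have $\hat\sigma_k^2\le2$. We work on this event.

Direct calculation gives $t_k^2\le H_k/(1-2H_k/n)$. It also shows that a nonzero value of a selected informative variable changes the score of a new observation by at most 3.

Let $N_1$ be the number of selected informative variables, and let $N_0$ be the number of irrelevant variables with $|t_k|>\max(T,1)$. Given the training data, the irrelevant variables add to the score a normal term with variance at least $2N_0/n$. The total variation distance between the score distributions in the two groups is therefore at most

$$C\rho^2N_1\min\big(1,\sqrt{n/N_0}\big). \tag{3.10}$$

Choose $\lambda$ and $\varepsilon>0$ such that $2r(e^b-1)<\lambda-1+\beta$, where $b=\lambda(1+\varepsilon)^2/2$. Constants may now depend on these choices. Put $X=p_ee^{-(1+\varepsilon)T^2/2}/L$.

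For an irrelevant variable $P(|t_k|>u)\ge1-\Phi(u)$, so the binomial variable $N_0$ has mean at least $nX/C$. With probability tending to one, the minimum in (3.10) is thus at most $CX^{-\lambda}$. This is trivial for $X\le1$, and it follows from concentration of $N_0$ for $X>1$.

Also, $N_1$ is at most the number of $k$ with $H_k\ge T^2/(1+\varepsilon)$. The mean of this number is at most
$$s\exp\{n\rho^2(e^b-1)-bT^2/(1+\varepsilon)\}.$$
The terms in $T$ cancel. Hence (3.10) is of order $s_ep_e^{-\lambda}L^\lambda\exp\{n\rho^2(e^b-1)\}$ in probability, and this tends to zero. □

## 4 Discussion

Table 1 compares the three boundaries. For $\beta\le\frac34$ the loss of normality raises the necessary sample size by the factor $(1+\sqrt2)/2\approx1.21$. A user of thresholded t-statistics can need at least $1/(2e^{1/4}-2)\approx1.76$ times the sample size given by normal theory.

| $\beta$ | normal data, $r_G$ | all distributions, $r_*$ | t-statistics, at least $r_t$ |
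|---|---|---|---|
| 0.60 | 0.100 | 0.121 | 0.176 |
| 0.75 | 0.250 | 0.302 | 0.440 |
| 0.90 | 0.468 | 0.483 | 0.704 |
| 0.95 | 0.603 | 0.603 | 0.793 |
| 1 | 1 | 1 | 1 |

Table 1: Critical sample size as $\delta\to0$, in units of $8\log(p_e)/\delta^2$.

On the linear part of $r_*$ the least favourable data resemble rare counts. An informative variable is zero in most samples, and its sign reveals the group when it is not. The irrelevant variables have random signs and are nonzero about $\sqrt2$ times as often, which is possible because the variances are unknown and may differ. Chance agreement of $h$ signs with the labels has probability $2^{-h}$, but the t-statistic is about $\sqrt h$ and credits the agreement with only $e^{-h/2}$.

The constant $1+\sqrt2$ also occurs in the low-count detection boundary of Donoho and Kipnis (2022) for comparing two Poisson tables. Theorems 1 and 2 show that, in classification, no distribution with the same two moments is harder than the worse of such counts and normal data.

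The results have limits. They are asymptotic, and the constant $K$, which governs the computing time, has not been optimized. The least favourable pair is not a location family, so a pure shift model may need fewer observations. We have also assumed equal group sizes. For fixed $\delta$ the upper bound uses (2.1), and we do not know whether the bound on the ordinary correlation matrix suffices in that case.

## Appendix

**Lemma 5.** *Let $0<\lambda\le\frac12$ and $0<g\le\rho<1$.*

*(i) $\lambda\rho^2/2\le\lambda I(\rho)\le\log A_\lambda(\rho)\le A_\lambda(\rho)-1\le(2^\lambda-1)\rho^2\le\lambda\rho^2$.*

*(ii) The tangent at $g^2$ satisfies $0\le a_1\le\lambda/(1-g^2)$ and $0\le1-a_0\le a_1g^2$. Also $A_\lambda(\rho)-A_\lambda(g)\le\lambda(\rho^2-g^2)/(1-\rho^2)$.*

*(iii) $f_{\lambda,g}(z)^{1/\lambda}+f_{\lambda,g}(-z)^{1/\lambda}\le2$ for all real $z$.*

*(iv) Put $\lambda_0=1-1/\sqrt2$. Let $a(\lambda)=\lambda/(2-2\lambda)$ for $\lambda\le\lambda_0$, and $a(\lambda)=\lambda-\lambda_0^2$ otherwise. Then $\varphi_\lambda(m)\ge1+a(\lambda)m^2$ for $|m|\le1$.*

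*Proof of (i).* Jensen's inequality with weights $(1\pm m)/2$ gives $\log\varphi_\lambda(m)\ge\lambda I(m)$. The series $I(m)=\sum_{j\ge1}m^{2j}/\{2j(2j-1)\}$ is convex in $m^2$, so two more applications of Jensen's inequality give the lower bounds. For the upper bounds let $m$ take only the values 0 and 1.

*Proof of (ii).* We have $a_0+a_1m^2\le\varphi_\lambda(m)$ for $|m|\le1$, and $a_0+a_1g^2=A_\lambda(g)\ge1$. Taking $m=0$ and $m=1$ gives the first claims. The last follows from the tangent at $\rho^2$.

*Proof of (iii).* Write $f_\pm=f_{\lambda,g}(\pm z)$, and assume they are not both zero. Choose $m\in[-1,1]$ with $1\pm m$ proportional to $f_\pm^{1/\lambda-1}$. This gives equality in Hölder's inequality, and a weight $1\pm m$ vanishes whenever $f_\pm$ does. Hence

$$\varphi_\lambda(m)\Big(\frac{f_+^{1/\lambda}+f_-^{1/\lambda}}2\Big)^\lambda=\frac{(1+m)f_++(1-m)f_-}2=a_0+a_1(2mz-z^2)\le a_0+a_1m^2\le\varphi_\lambda(m).$$

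*Proof of (iv).* Put $x=2-q$, $t=m^2$ and $k=\sqrt2-1$, and let $0\le c\le k$. The series $\varphi_\lambda(m)^q=\sum_j\binom q{2j}t^j$ has nonnegative coefficients. The function $(1+ct)^q$ is bounded above by its Taylor polynomial of degree four. Moreover $\binom q8\ge\binom q4/14\ge\binom q4c^4$. It follows that

$$\varphi_\lambda(m)^q-(1+ct)^q\ge q(q-1)\,t\,(e_1+e_2t+e_3t^2),$$

where

$$e_1=\frac12-\frac c{1-x},\qquad e_2=\frac{x(1+x)}{24}-\frac{c^2}2,\qquad e_3=\frac{x(1+x)(2+x)(3+x)}{720}+\frac{xc^3}6 .$$

For $q\le\frac32$ take $c=(q-1)/2=\lambda/(2-2\lambda)$. Then $e_1=0$ and $e_2,e_3\ge0$. Also $c\ge a(\lambda)$, because the linear part of $a$ is a tangent to this convex function of $\lambda$.

For $\frac32\le q\le2$ take $c=a(\lambda)=k-xw$, where $w=1/(2q)\in[\frac14,\frac13]$. We have
$$e_1+e_2t+e_3t^2=e_1(1-t)^2+(2e_1+e_2)\,t(1-t)+(e_1+e_2+e_3)\,t^2,$$
so it suffices to show that the three coefficients on the right are nonnegative. The first is $e_1=(q-\sqrt2)^2/\{2q(q-1)\}$.

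For the third, the identity $k+k^2/2=\frac12$ gives

$$e_1+e_2+e_3=x\Big[\frac{w-k}{1-x}+w\Big(k-\frac{xw}2\Big)+\Big\{\frac{1+x}{24}+\frac{(1+x)(2+x)(3+x)}{720}\Big\}+\frac{c^3}6\Big].$$

Using $w=\frac14+xw/2$, the four terms in the bracket are at least
$$\tfrac14-k-0.04x,\qquad \tfrac k4+0.013x,\qquad \tfrac1{20}+0.056x,\qquad \tfrac{k^3}6-0.029x .$$
Their sum is $0.3-\frac34k+\frac16k^3$, which exceeds $0.001$.

For the second coefficient, note that $e_1$ increases and $e_2$ decreases with $q$.

- On $[1.5,1.55]$ we have $e_1>0.0049$ and $e_2>-0.0091$.
- On $[1.55,1.6]$ we have $e_1>0.0108$ and $e_2>-0.0185$.
- On $[1.6,2]$ we have $e_1>0.017>e_3$, so $2e_1+e_2\ge e_1+e_2+e_3$.

In each case $2e_1+e_2\ge0$. □
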